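# A Short Proof of the Four-Role Expansion for Single-Index Conditional Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel imputation on a fitted index lets unlabelled covariates sharpen a two-sample comparison. The estimator is awkward to analyse, because the score density may vanish, the kernel denominator is floored, and the same units are used for fitting and averaging. Xu and Tan (2026a) proved that it has a four-role asymptotic linear representation, is asymptotically normal, and is at least as precise as the supervised estimator. We give a short, self-contained proof of their theorem. Integrating the kernel numerator yields an exact identity between the semi-supervised and supervised estimators. Bernstein's inequality then controls its terms, uniformly in the index, bandwidth and floor. The kernel ratio is never linearised, overlapping pairs are never classified, and the fitted index need only be consistent. The argument also removes the local kernel-process assumptions and enlarges the admissible tuning region.

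**Keywords:** semi-supervised inference; two-sample comparison; single-index model; asymptotic linearity

**MSC 2020:** 62G20, 62G08, 62D10.

## 1 Introduction

### 1.1 Motivation and the Four-Role Expansion

Suppose that two populations are compared through the mean of a bounded function of one response from each. Responses are recorded for some units and covariates for all. One can regress the comparison on an index of the covariates, using the labelled pairs, and average the fit over every available pair.

Xu and Tan (2026a), cited below as XT, study this estimator within each of finitely many groups. Their main result, Theorem 3.4, writes its error as four sample means: a covariate term and a residual term from each arm. Normality and the gain over supervised estimation follow. Their proof uses ten auxiliary lemmas and a root-$n$ expansion of the fitted index. We prove the whole theorem by a shorter route that uses none of these results.

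### 1.2 Related Literature

Semi-supervised two-sample comparison is treated by Tan, Zhang, and Zhou (2025) and Zhang, Peng, and Zhou (2025). Kim et al. (2025) improve a $U$-statistic by a covariate-only correction, and our intermediate result has that form. Later work of Xu and Tan (2026b, 2026c) concerns censoring and computation. We know of no proof of XT's theorem other than the original.

Root-$n$ theory for averaged kernel fits includes Cheng (1994) and Newey (1994). Estimated indices are considered by Hu, Follmann, and Qin (2010) and Song (2014). Handling data-dependent tuning through uniform bounds is the approach of Einmahl and Mason (2005) and Escanciano, Jacho-Chávez, and Lewbel (2014).

Our tools are known. Moving a kernel from an empirical measure onto the test function is standard for smoothed empirical processes (Giné and Nickl, 2008). The reduction of pair averages to independent sums is due to Hoeffding (1963). Gaussian mixtures have small covering numbers (Ghosal and van der Vaart, 2001), and so do floored ratios built from them (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020); we prove the version needed here. We also use ordinary dyadic chaining (van der Vaart and Wellner, 1996). The estimator, the theorem and the closing variance calculation are XT's.

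### 1.3 Technical Challenges and Approach

XT linearise the fitted ratio $\hat\mu=\hat q/(\hat d\vee w)$, where $\hat q$ and $\hat d$ are kernel sums and $w$ is the floor. This creates a remainder with three regimes, and nine mixed terms that are bounded over four patterns of shared units. Further arguments carry the expansion to the estimated direction and score scale.

We instead use the fact that the kernel integrates to one. Up to a centring constant, the supervised estimator is therefore exactly
$$
\int\hat q=\int\hat\mu\,\hat d+\int\hat\mu\,(w-\hat d)_+ .
$$
Apart from a small floor term, the two estimators thus average the *same bounded function* $\hat\mu$. One averages it over all pair scores and the other over the smoothed labelled scores. It remains to bound a smoothing term and to replace $\hat\mu$ by its limit in two centred averages. The replacement is made simultaneously for all possible fits, so it does not matter which observations produced the fit, the direction or the scale.

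### 1.4 Contributions and Organization

Theorem 3.1 expands the estimator at an arbitrary consistent direction. All five parts of XT's Theorem 3.4 follow from it, under weaker hypotheses, and are stated as Theorem 3.2.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Appendices A–C contain the conventions, auxiliary lemmas and proofs.

## 2 Semi-Supervised Estimation

### 2.1 Targets and Data Structure

We fix one group and omit its index until Section 3.3. Arm $r\in\{1,2\}$ has units $O_{ri}=(Y_{ri},X_{ri})$, $i\le M_r$. Responses are observed only for $i\le n_r\le M_r$. For an independent pair $(O_2,O_1)$ with law $P$, and a comparison function $L$ with fixed argument $t$, put
$$
H=L(Y_2,Y_1,t),\qquad V=(X_2^\top,X_1^\top)^\top,\qquad \Delta=PH .
$$
Let $\mathbb P$ average over the $n_1n_2$ labelled pairs and $\mathbb Q$ over all $M_1M_2$ covariate pairs. The supervised estimator is $\mathbb PH$.

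Write $n=\min(n_1,n_2)$. XT's effective sample size $\nu=\{\sum_r(n_r^{-1}+M_r^{-1})\}^{-1}$ lies in $[n/4,n]$, so $o_p(\nu^{-1/2})$ and $o_p(n^{-1/2})$ mean the same thing.

### 2.2 Single-Index Conditional Imputation

Let $\mathcal B$ be the sign-normalised set of unit directions, and put $S_\beta=V^\top\beta$. Let $K_h$ be the $N(0,h^2)$ density and $c_H$ a fixed centring constant. For $\theta=(\beta,h,w)$ define
$$
\hat d(s)=\mathbb P K_h(S_\beta-s),\qquad \hat q(s)=\mathbb P\{(H-c_H)K_h(S_\beta-s)\},
$$
$$
\hat\mu=\frac{\hat q}{\hat d\vee w},\qquad T(\theta)=c_H+\mathbb Q\,\hat\mu(S_\beta).
$$
Take deterministic sequences $\bar h\asymp n^{-\alpha}$ and $\bar w\asymp n^{-\eta}$. With $\hat\sigma_\beta$ the standard deviation of $S_\beta$ under $\mathbb P$, set
$$
\hat\Delta(\beta)=T(\beta,\ \hat\sigma_\beta\bar h,\ \bar w/\hat\sigma_\beta).
$$
XT's oracle estimator is $\hat\Delta(\beta_0)$, where $\beta_0$ is the true direction. Their feasible estimator is $\hat\Delta(\hat\beta)$, where $\hat\beta$ minimises over $\mathcal B$ a profile least-squares criterion $\hat\Lambda$ in the style of Ichimura (1993). This criterion is the mean squared labelled residual of the same fit with a smoothed floor. It enters our argument only through Assumption 3.

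## 3 Asymptotic Properties

### 3.1 Assumptions and Index Estimation

Write $m_\beta=E(H\mid S_\beta)$, regarded as a function of $V$, and $m_0=m_{\beta_0}$.

**Assumption 1 (Sampling and boundedness).** The arms are independent iid samples, $n\to\infty$, and $H$ and $V$ are bounded.

**Assumption 2 (Score density and tuning).** There are a neighbourhood $\mathcal N$ of $\beta_0$ in $\mathcal B$ and constants $p>2$ and $c,C>0$ such that the following hold for all $\beta\in\mathcal N$.

(a) The score $S_\beta$ has support $[a_\beta,b_\beta]$ and density $f_\beta$. Both $f_\beta$ and $g_\beta(s)=E(H\mid S_\beta=s)f_\beta(s)$, extended by zero, are $C$-Lipschitz on $\mathbb R$.

(b) With $\tau_\beta(s)=\min(s-a_\beta,b_\beta-s)$, almost everywhere on $(a_\beta,b_\beta)$,
$$
f_\beta\ge c\,\tau_\beta^{\,p-1},\qquad |f_\beta'|\le Cf_\beta/\tau_\beta .
$$

(c) With $\gamma=p/(p-1)\in(1,2)$,
$$
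1/4<\alpha<1/2,\qquad \eta>1/(2\gamma).
$$

**Assumption 3 (Single-index identification).** We have $E(H\mid V)=m_0$. The criterion $\Lambda(\beta)=P(H-m_\beta)^2$ satisfies $\sup_{\mathcal B}|\hat\Lambda-\Lambda|\to_p0$, and $\inf_{|\beta-\beta_0|\ge\delta}\Lambda(\beta)>\Lambda(\beta_0)$ for every $\delta>0$.

**Remark 3.1 (XT's hypotheses imply these assumptions).** Assumption 1 is part of XT's Assumption 3.1. Assumption 3 is part of their Assumptions 3.2 and 3.3(c). Their rate region is
$$
1/4<\alpha<2/5,\qquad 1/(2\gamma_*)<\eta<\min\{1/2,\,1-3\alpha/2\},
$$
where $\gamma_*=p_*/(p_*-1)$ and $p_*\ge4$ is their largest endpoint order. This gives 2(c) with $p=p_*$.

Parts 2(a) and 2(b) come from their Assumption 3.3(a), in the uniform form stated at the start of their Appendix B. There $f_\beta=\tau_\beta^{p(\beta)-1}c_{\pm,\beta}(\tau_\beta)$ near the endpoints, with $1<p(\beta)\le p_*$. The coefficients $c_{\pm,\beta}$ are uniformly bounded away from zero. They and the moment densities $f_\beta,g_\beta$ are assumed uniformly smooth up to the endpoints. XT do not name an order of smoothness, and we use only a uniformly bounded first derivative in the score.

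Since $f_\beta$ and $g_\beta$ vanish at the endpoints, 2(a) follows. Within a fixed distance $\tau_0$ of an endpoint, the displayed form gives $f_\beta\ge c\tau_\beta^{p_*-1}$ and $|f_\beta'/f_\beta|\le(p_*-1)/\tau_\beta+C$. As $\beta\to\beta_0$, the endpoints converge, and the equi-Lipschitz densities $f_\beta$ converge weakly, hence uniformly, to $f_{\beta_0}$. That density is assumed positive in the interior. After shrinking $\mathcal N$, the $f_\beta$ are therefore uniformly bounded below on $\{\tau_\beta\ge\tau_0\}$, and 2(b) follows.

### 3.2 Group-Level Asymptotic Theory

**Theorem 3.1 (Reduction to the supervised estimator).** *Let Assumptions 1 and 2 hold. Let $\theta=(\beta,h,w)$ depend on the data in any way. Suppose that $\beta\to_p\beta_0$ and that, for some constant $A$, both $n^\alpha h$ and $n^\eta w$ lie in $[1/A,A]$ with probability tending to one. Then*
$$
T(\theta)=\mathbb PH+(\mathbb Q-\mathbb P)m_0+o_p(n^{-1/2}). \tag{1}
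$$

To pass from pairs to individual units, define
$$
\phi_{Xr}(X_r)=E(m_0\mid X_r)-\Delta,\qquad \phi_{Yr}(O_r)=E(H-m_0\mid O_r),
$$
$$
L_n=\sum_{r=1}^2\Big\{\frac1{M_r}\sum_{i=1}^{M_r}\phi_{Xr}(X_{ri})+\frac1{n_r}\sum_{i=1}^{n_r}\phi_{Yr}(O_{ri})\Big\}.
$$
Let $\sigma_{\rm SSL}^2=\operatorname{Var}(L_n)$, and let $\sigma_{\rm SUP}^2$ be the variance of the linear Hoeffding projection of $\mathbb PH$. The next condition is part of XT's Assumption 3.5.

**Assumption 4 (Nondegeneracy).** $\liminf n\,\sigma^2_{\rm SSL}>0$.

**Theorem 3.2 (Linearity, normality and variance comparison; XT, Theorem 3.4).** *Under Assumptions 1–3:*

*(i) Oracle representation.* $\ \hat\Delta(\beta_0)-\Delta=L_n+o_p(\nu^{-1/2})$.

*(ii) Index adaptivity.* $\ \hat\Delta(\hat\beta)-\hat\Delta(\beta_0)=o_p(\nu^{-1/2})$.

*(iii) Feasible representation.* $\ \hat\Delta(\hat\beta)-\Delta=L_n+o_p(\nu^{-1/2})$.

*(iv) Variance and normality. We have*
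$$
\sigma^2_{\rm SSL}=\sum_{r=1}^2\Big\{\frac{\operatorname{Var}(\phi_{Xr})}{M_r}+\frac{\operatorname{Var}(\phi_{Yr})}{n_r}+\frac{2\operatorname{Cov}(\phi_{Xr},\phi_{Yr})}{M_r}\Big\}, \tag{2}
$$
*where $E(\phi_{Yr}\mid X_r)=0$ and $\operatorname{Cov}(\phi_{Xr},\phi_{Yr})=0$. If Assumption 4 also holds, then $\{\hat\Delta(\hat\beta)-\Delta\}/\sigma_{\rm SSL}\Rightarrow N(0,1)$.*

*(v) Variance comparison.*
$$
\sigma^2_{\rm SUP}-\sigma^2_{\rm SSL}=\sum_{r=1}^2\Big(\frac1{n_r}-\frac1{M_r}\Big)\operatorname{Var}(\phi_{Xr})\ge0 .
$$

**Remark 3.2 (Other directions and misspecification).** Any estimator consistent for $\beta_0$ may replace $\hat\beta$. The model $E(H\mid V)=m_0$ is used only for the orthogonality in (iv) and for (v). Parts (i)–(iii), formula (2) and the normal limit hold without it.

### 3.3 Fixed-$K$ Aggregation

**Corollary 3.3 (Joint and aggregate normality).** *Suppose that a fixed number $K$ of independent groups satisfy Assumptions 1–4. Their standardised feasible estimators converge jointly to $N_K(0,I_K)$. For deterministic weights $a_{k,n}$ that are not all zero,*
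$$
\frac{\sum_ka_{k,n}\{\hat\Delta_k(\hat\beta_k)-\Delta_k\}}{(\sum_ka_{k,n}^2\sigma^2_{{\rm SSL},k})^{1/2}}\Rightarrow N(0,1).
$$

## 4 Conclusions and Discussion

The four-role expansion is the Hoeffding projection of (1), and (1) comes from comparing the estimator directly with its supervised counterpart. Several of XT's hypotheses turn out to be unnecessary for it: the kernel-process conditions of their Assumption 3.3(b), the profile Hessian, the armwise score densities, second derivatives of the link, and comparability of the arm sizes. The bandwidth exponent may range over $(1/4,1/2)$, and the floor exponent needs no upper bound, provided that the fitted direction is consistent.

We have not treated the limit law of $\hat\beta$ or perturbation resampling. These are separate results of XT and are not needed here. Our proof uses boundedness of the data, and Lemma B.5 uses the Gaussian form of the kernel. Both are part of XT's setting.

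## Appendix A. Notation and Conventions

### A.1 Normalisation and Rates

Statement (1) is unchanged by a common affine transformation of $H$ and $c_H$. Rescaling $V$ only multiplies $h$ and $w$ by constants. Both operations preserve Assumption 2. In Appendix B and in the proof of Theorem 3.1, we therefore take
$$
c_H=0,\qquad |H|\le1,\qquad |V|\le1 .
$$
Then $|S_\beta|\le1$, $|g_\beta|\le f_\beta\le C$, $|\hat q|\le\hat d$ and $|\hat\mu|\le1$. Put
$$
\Theta_n=\{(\beta,h,w):\ \beta\in\mathcal N,\ \ n^\alpha h,\,n^\eta w\in[1/A,A]\}.
$$
Inequalities are asserted for large $n$. Constants $C$ do not depend on $n$, on $\theta\in\Theta_n$ or on the data. Define
$$
\epsilon^2=n^{\alpha-1}\log n,\qquad \rho^2=\epsilon^2+n^{-\alpha\gamma}+n^{-\eta\gamma}.
$$
By Assumption 2(c), each of $\alpha$, $\eta$ and $(1-\alpha)/2$ exceeds $1/4$. Also $\min(1-\alpha,\eta\gamma)>1/2>\alpha$ and $\alpha\gamma>\alpha$. Hence, uniformly on $\Theta_n$, we have $n^{-1}\le\epsilon^2\le h$ and
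$$
(\epsilon+h+w)h\log n+(w+\epsilon^2)^\gamma=o(n^{-1/2}),\qquad \rho^2n^\alpha\log^2n\to0. \tag{3}
$$

### A.2 Score and Kernel Notation

We drop the subscript $\beta$ from $f,g,a,b,\tau$, and write $\|\cdot\|$ for the $L_2(P)$ norm. Note that
$$
m_\beta=(g/f)(S_\beta),\qquad P\{1/f(S_\beta)\}=b-a\le2,
$$
with the convention $0/0=0$. Almost surely every observed pair lies in the support of $V$. The observed scores then lie in $[a,b]$ for all $\beta$ simultaneously.

Let $d=K_h*f$ and $q=K_h*g$, the means of $\hat d$ and $\hat q$ at fixed $\theta$. Both partial derivatives of $(x,h)\mapsto K_h(x)$ are bounded by $C/h^2$. Thus $\hat d,\hat q,d,q$ are $Cn$-Lipschitz in $(\beta,h,s)$.

Let $Z$ be an auxiliary standard normal variable, with expectation $E_Z$. The fit and its smoothed version, as functions of the covariates, are
$$
\hat\psi_1(v)=\hat\mu(v^\top\beta),\qquad \hat\psi_2(v)=E_Z\,\hat\mu(v^\top\beta+hZ).
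$$
When $P$ or $\|\cdot\|$ is applied to a random function, the function is held fixed.

Finally, if $y,y'>0$ and $|x'|\le y'$, then
$$
\Big|\frac{x'}{y'}-\frac xy\Big|=\frac{|(x'-x)+(x'/y')(y-y')|}{y}\le\frac{|x'-x|+|y'-y|}{y}. \tag{4}
$$

## Appendix B. Auxiliary Lemmas

Assumptions 1 and 2 are in force throughout.

### B.1 Two-Sample and Low-Density Bounds

**Lemma B.1 (Bernstein's Inequality for Pair Averages).** *Let $\mathbb U$ be $\mathbb P$ or $\mathbb Q$. Let $\mathcal G$ be a deterministic finite set of pair functions bounded by $B$, and let $x\ge\log(2|\mathcal G|)$. With probability at least $1-e^{-x}$,*
$$
|(\mathbb U-P)u|\le2\|u\|\sqrt{x/n}+Bx/n\qquad\text{for all }u\in\mathcal G .
$$

*Proof.* Bernstein's inequality states that a mean of $n$ iid copies of $u$ differs from $Pu$ by more than $\|u\|\sqrt{2y/n}+By/(3n)$ with probability at most $2e^{-y}$. It follows from a bound on the moment generating function (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10).

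Now $\mathbb Uu$ is the average of such means over all choices of $n$ disjoint cross-arm pairs (Hoeffding, 1963, Section 5). By Jensen's inequality it obeys the same moment generating function bound, and hence the same tail bound. Take $y=2x$ and sum over $\mathcal G$. ∎

**Lemma B.2 (Pointwise Error of the Fit).** *On an event $\mathcal E_n$ of probability tending to one, the following hold for all $\theta\in\Theta_n$. On $\mathbb R$,*
$$
|\hat d-d|+|\hat q-q|\le C(\epsilon\sqrt d+\epsilon^2). \tag{5}
$$
*For $s\in(a,b)$ and $z\in\mathbb R$,*
$$
\Big|\hat\mu(s+hz)-\frac{g(s)}{f(s)}\Big|\le C(1+|z|)\,\frac{\epsilon\sqrt{f(s)}+h+w}{f(s)}. \tag{6}
$$

*Proof.* The functions $K_h(S_\beta-s)$ and $HK_h(S_\beta-s)$ are bounded by $1/h$ and have second moments at most $d(s)/h$. Lemma B.1 with $x=C\log n$ gives (5) on an $n^{-3}$-net of the triples $(\beta,h,s)$ with $|s|\le2$. Moving to the nearest net point changes $\hat d,\hat q,d,q$ by $O(n^{-2})$ and $\sqrt d$ by $O(n^{-1})$. These errors are absorbed by $\epsilon^2$. For $|s|>2$, all four functions are bounded by $K_h(1)\le\epsilon^2$. This proves (5).

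Put $u=s+hz$. By Assumption 2(a),
$$
|d(u)-f(s)|+|q(u)-g(s)|\le C(1+|z|)h .
$$
Combining this with (5) and $\epsilon^2\le h$ gives
$$
|\hat d(u)\vee w-f(s)|+|\hat q(u)-g(s)|\le C(1+|z|)\{\epsilon\sqrt{f(s)}+h+w\}.
$$
Inequality (4) now yields (6). ∎

**Lemma B.3 (Smoothing and Floor Terms).** *On $\mathcal E_n$, uniformly in $\theta\in\Theta_n$,*
$$
\int\hat\mu\,(f-d)=o(n^{-1/2}),\qquad \int\hat\mu\,(w-\hat d)_+=o(n^{-1/2}).
$$

*Proof.* For $s\in(a,b)$ we have $\{f(s)-f(s+hz)\}_+\le Cf(s)h|z|/\tau(s)$. This is trivial if $h|z|>\tau(s)/2$. Otherwise $|(\log f)'|\le C/\tau(s)$ between the two points by Assumption 2(b), and we use $1-y\le-\log y$. The left side is also at most $f(s)$, so
$$
\{f(s)-f(s+hz)\}_+\le C(1+|z|)\,f(s)\min\{1,h/\tau(s)\}. \tag{7}
$$

*Smoothing term.* Write $f(s)-d(s)=\int K_h(u-s)\{f(s)-f(u)\}\,du$. Split the difference into its positive and negative parts, and exchange $s$ and $u$ in the latter. Since $K_h$ is even,
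$$
\int\hat\mu\,(f-d)=E_Z\int_a^b\{f(s)-f(s+hZ)\}_+\,\{\hat\mu(s)-\hat\mu(s+hZ)\}\,ds .
$$
By (6) at $z=0$ and $z=Z$, the second factor is at most $C(1+|Z|)(\epsilon+h+w)/f(s)$ in absolute value. The density cancels against that in (7), leaving the bound
$$
C(\epsilon+h+w)\int_a^b\min\{1,h/\tau(s)\}\,ds\le C(\epsilon+h+w)\,h\log n .
$$

*Floor term.* Since $|\hat\mu|\le\hat d/w$, the integrand is at most $\hat d\,\mathbf 1\{\hat d<w\}$ in absolute value. Put $\ell=h\log n$ and divide the line into three parts.

- Points farther than $\ell$ from $[a,b]$ contribute at most $\Pr(|Z|>\log n)\le1/n$.
- Points within $\ell$ of an endpoint contribute at most $4w\ell$.
- At the remaining points $\tau>\ell$, so averaging (7) over $Z$ gives $d\ge f/2$. Also (5) gives $d\le2\hat d+C\epsilon^2$. Thus $\hat d<w$ forces $c\tau^{p-1}\le f\le C(w+\epsilon^2)$. Such points have total length at most $C(w+\epsilon^2)^{\gamma-1}$ and contribute at most $C(w+\epsilon^2)^\gamma$.

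All these bounds are $o(n^{-1/2})$ by (3). ∎

### B.2 Approximation of the Fitted Functions

**Lemma B.4 ($L_2$ Bounds).**

*(i) On $\mathcal E_n$, $\|\hat\psi_i-m_\beta\|\le C\rho$ for $i=1,2$ and all $\theta\in\Theta_n$.*

*(ii) For $\beta,\beta'\in\mathcal N$, $\|m_\beta-m_{\beta'}\|\le C|\beta-\beta'|^{1/6}$.*

*Proof.* (i) Put $y=h+w$. Use (6) at $z=0$ for $i=1$, and average it over $Z$ for $i=2$. Since also $|\hat\psi_i-m_\beta|\le2$,
$$
|\hat\psi_i-m_\beta|\le C\epsilon f(S_\beta)^{-1/2}+C\min\{1,y/f(S_\beta)\}.
$$
The first term has squared norm at most $C\epsilon^2$. The squared norm of the second is a constant times
$$
\int_a^b\min(f,y^2/f)\le2\int_0^\infty\min\Big\{y,\frac{y^2}{c\,x^{p-1}}\Big\}dx=Cy^\gamma\le C\rho^2 .
$$
Here we used $\min(f,y^2/f)\le y$, Assumption 2(b) and $p>2$.

(ii) Let $\delta=|\beta-\beta'|$ and $\lambda=\delta^{1/3}$. Smoothing by $K_\lambda$ changes each density by at most $C\lambda$. The smoothed densities differ at $s$ by at most
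$$
P|K_\lambda(S_\beta-s)-K_\lambda(S_{\beta'}-s)|\le C\delta/\lambda^2 .
$$
Hence $\sup|f_\beta-f_{\beta'}|\le C\delta^{1/3}$, and likewise for $g$. By $|S_\beta-S_{\beta'}|\le\delta$, Assumption 2(a) and (4), almost surely $|m_\beta-m_{\beta'}|\le C\delta^{1/3}/f_\beta(S_\beta)$. Therefore
$$
\|m_\beta-m_{\beta'}\|^2\le2P|m_\beta-m_{\beta'}|\le C\delta^{1/3}.\qquad ∎
$$

**Lemma B.5 (Covering All Possible Fits).** *There is a deterministic set $\mathcal G_n$ of functions bounded by one, with $\log|\mathcal G_n|\le Cn^\alpha\log^2n$, that has the following property. For every data set and every $\theta\in\Theta_n$, each of $\hat\psi_1,\hat\psi_2$ is within $1/n$ of a member of $\mathcal G_n$, uniformly on $|v|\le1$.*

*Proof.* Put $J=\lceil n^\alpha\log n\rceil$ and $D=\eta+3$. The periodised Gaussian has the Fourier series
$$
\sum_{k\in\mathbb Z}K_h(x+2\pi k)=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{-j^2h^2/2}e^{\mathrm ijx}.
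$$
For $|x|\le3$, the terms with $k\ne0$ sum to $O(n^{-D})$. So do those with $|j|>J$, because $Jh\ge(\log n)/A$. On $[-2,2]$, both $\hat d$ and $\hat q$ are therefore within $O(n^{-D})$ of trigonometric polynomials of degree $J$ whose coefficients have modulus at most one.

Label each possible fit by these coefficients together with $(\beta,h,w)$. The labels lie in a cube $[-1,1]^{O(J)}$. Cut it into cells of side at most $n^{-D}$. There are at most $\exp(CJ\log n)$ cells.

Consider two fits whose labels share a cell. On $[-2,2]$ their kernel sums differ by $O(Jn^{-D})$, so by (4) their functions $\hat\mu$ differ by $O(n^{1+\eta-D})=O(n^{-2})$. Again by (4), every $\hat\mu$ is $Cn^{1+\eta}$-Lipschitz, so the differences in $\beta$ and $h$ cost a further $O(n^{-2})$. In $\hat\psi_2$, arguments outside $[-2,2]$ have probability at most $\Pr(h|Z|>1)=O(n^{-2})$. The two versions of each $\hat\psi_i$ thus differ by at most $1/n$.

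Choose one fit from each occupied cell, and put its $\hat\psi_1$ and $\hat\psi_2$ in $\mathcal G_n$. ∎

## Appendix C. Proofs of Main Results

**Proof of Theorem 3.1.** We may work on $\mathcal E_n\cap\{\theta\in\Theta_n\}$.

*Step 1: the exact identity.* Since $K_h$ integrates to one and $\hat q=\hat\mu\,(\hat d\vee w)$,
$$
\mathbb PH=\int\hat q=\int\hat\mu\,\hat d+\int\hat\mu\,(w-\hat d)_+ .
$$
The definitions give $T(\theta)=\mathbb Q\hat\psi_1$, $\int\hat\mu\hat d=\mathbb P\hat\psi_2$ and $P(\hat\psi_1-\hat\psi_2)=\int\hat\mu(f-d)$. Hence
$$
T(\theta)-\mathbb PH=(\mathbb Q-P)\hat\psi_1-(\mathbb P-P)\hat\psi_2+\int\hat\mu\,(f-d)-\int\hat\mu\,(w-\hat d)_+ . \tag{8}
$$
Both integrals are $o(n^{-1/2})$ by Lemma B.3. So (1) follows once we show that
$$
(\mathbb U-P)(\hat\psi-m_0)=o_p(n^{-1/2}) \tag{9}
$$
for $(\mathbb U,\hat\psi)=(\mathbb Q,\hat\psi_1)$ and for $(\mathbb U,\hat\psi)=(\mathbb P,\hat\psi_2)$.

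*Step 2: replacing the fit by its limit.* Let $j_1=\lceil6\log_2n\rceil$. By consistency, there are deterministic integers $j_0\to\infty$, with $j_0<j_1$, such that $|\beta-\beta_0|\le2^{-j_0}$ with probability tending to one. We work on this event too.

Put $\mathcal N_{j_0}=\{\beta_0\}$. For $j>j_0$, let $\mathcal N_j\subset\mathcal N$ be a deterministic $2^{-j}$-net with $\log|\mathcal N_j|\le Cj$. Let $m^{(j)}=m_{\beta'}$, where $\beta'$ is a point of $\mathcal N_j$ nearest to $\beta$. Let $\psi\in\mathcal G_n$ approximate $\hat\psi$ as in Lemma B.5. Then
$$
\hat\psi-m_0=(\hat\psi-\psi)+(\psi-m^{(j_1)})+\sum_{j=j_0+1}^{j_1}(m^{(j)}-m^{(j-1)}).
$$
Apply $\mathbb U-P$ to each term. The first contributes at most $2/n$.

The second has norm at most $C\rho+C/n\le C\rho$ by Lemma B.4. It belongs to a deterministic set of log-cardinality at most $Cn^\alpha\log^2n$. By Lemma B.1, with probability tending to one it contributes at most
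$$
C\rho\,n^{(\alpha-1)/2}\log n+Cn^{\alpha-1}\log^2n .
$$
This is $o(n^{-1/2})$ by (3) and $\alpha<1/2$.

The $j$th increment has norm at most $C2^{-j/6}$ by Lemma B.4(ii). It belongs to a deterministic set of log-cardinality at most $Cj$. Apply Lemma B.1 with $x=Cj\ge j$. Outside an event of probability at most $\sum_{j>j_0}e^{-j}\to0$, the increments together contribute at most
$$
Cn^{-1/2}\sum_{j>j_0}2^{-j/6}\sqrt j+Cj_1^2/n=o(n^{-1/2}).
$$
This proves (9). ∎

**Proof of Theorem 3.2.** *Parts (i)–(iii).* By Assumption 3,
$$
\Lambda(\hat\beta)-\Lambda(\beta_0)\le2\sup_{\mathcal B}|\hat\Lambda-\Lambda|\to_p0,
$$
and separation gives $\hat\beta\to_p\beta_0$. The covariance matrix of $V$ under $\mathbb P$ is consistent by Lemma B.1. Hence $\hat\sigma^2_{\hat\beta}$ and $\hat\sigma^2_{\beta_0}$ converge in probability to $\operatorname{Var}(S_{\beta_0})$, which is positive because $S_{\beta_0}$ has a density. Theorem 3.1 therefore applies at both $\beta=\beta_0$ and $\beta=\hat\beta$. As $Pm_0=\Delta$, it gives
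$$
\hat\Delta(\beta)-\Delta=(\mathbb Q-P)m_0+(\mathbb P-P)(H-m_0)+o_p(n^{-1/2}). \tag{10}
$$
For a bounded pair function $u$, write $u-Pu=\sum_r\{E(u\mid O_r)-Pu\}+u^\circ$ (Hoeffding, 1948). The values of $u^\circ$ at distinct pairs are centred and uncorrelated, so its pair average is $O_p(1/n)$. Applying this to the two terms of (10) gives $L_n+o_p(n^{-1/2})$. This proves (i) and (iii), and (ii) is their difference.

*Part (iv).* Unit $i$ of arm $r$ contributes
$$
\phi_{Xr}(X_{ri})/M_r+\mathbf 1\{i\le n_r\}\,\phi_{Yr}(O_{ri})/n_r
$$
to $L_n$. These contributions are independent and centred, and summing their variances gives (2). By Assumption 3,
$$
E(\phi_{Yr}\mid X_r)=E\{E(H-m_0\mid V)\mid X_r\}=0,
$$
so the covariances vanish. Each contribution is bounded by $C/n$, which is $o(\sigma_{\rm SSL})$ under Assumption 4. Lindeberg's theorem and (iii) give the normal limit.

*Part (v).* We have $E(H\mid O_r)-\Delta=\phi_{Xr}+\phi_{Yr}$. By the orthogonality just proved,
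$$
\sigma^2_{\rm SUP}=\sum_{r=1}^2\frac{\operatorname{Var}(\phi_{Xr})+\operatorname{Var}(\phi_{Yr})}{n_r}.
$$
Subtracting (2) gives the result. ∎

**Proof of Corollary 3.3.** Joint convergence follows from Theorem 3.2(iv) and independence. The aggregate statistic is the inner product of the standardised vector with a deterministic unit vector. Every subsequence has a further subsequence along which these unit vectors converge, and along it the limit is $N(0,1)$. ∎
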